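\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Pex}{P_{\rm ex}}
\newcommand{\Pap}{P_{\rm ap}}
\newcommand{\tO}{\tilde{O}}

\title{An Inequality for Bottlenecks\\ with Applications to Robust Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian concentration and the waist inequality are combined to bound the robustness of classifiers which factor through a low dimensional continuous representation. The bound is applied to an open problem: how many parameters does a ReLU network need to memorize $N$ arbitrary separated points of $\R^d$ together with balls around them? Let $\rho$ be the radius of the balls divided by half the separation, and let $w=1+\rho^2\min(N,d)$. For $\rho\le 1/\ln N$ the answer is $dw+\sqrt{wN}$, up to logarithms, if an arbitrarily small fraction of each ball may be misclassified. If no error is allowed, $w(d+\sqrt N)$ parameters are necessary and $dw+w^{3/2}\sqrt N+w^2N^{1/3}$ are sufficient. This determines the radius up to which robustness is free. For every fixed $\rho<1$ a number of parameters sublinear in $N$ suffices.
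\end{abstract}

\noindent\textbf{Keywords:} Concentration inequalities, locality sensitive hashing, ReLU networks, robust memorization, waist inequality.

\section{Introduction}

The number of parameters needed to memorize a data set is a standard measure of the expressive power of neural networks. For deep ReLU networks and $N$ separated points in $\R^d$ it is $d+\sqrt N$, up to logarithms \citep{VYS}. In robust memorization the prediction must also be correct on a ball around each point. We use the formulation of \citet{KMY}.

A \emph{network} with widths $d_0=d,d_1,\dots,d_L$ is a composition of affine maps $\R^{d_{l-1}}\to\R^{d_l}$, with $[u]_+=\max(u,0)$ applied to every coordinate after each map but the last. Unless stated otherwise $d_L=1$. The depth is unrestricted, the weights are arbitrary real numbers, and the number of parameters is $\sum_l(d_{l-1}+1)d_l$. A \emph{data set} consists of at most $N$ points $x_i\in\R^d$ with $\|x_i\|\le R$ and labels $y_i\in\{-1,1\}$, such that $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$.

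For $0<\rho<1$ a function $f$ is \emph{$\rho$-robust} if $f=y_i$ on the open ball $\mathcal B(x_i,\rho)$ for every $i$. It has \emph{error at most $\eta$} if this fails on at most a fraction $\eta$ of the volume of each ball. Let $\Pex$ be the least $p$ such that every data set has a $\rho$-robust network with at most $p$ parameters. Let $\Pap\le\Pex$ be the least $p$ such that, for every $\eta>0$, every data set has a network with at most $p$ parameters and error at most $\eta$. The bounds involve the quantity
\[
w=1+\rho^2\min(N,d).
\]

Throughout $N\ge2$, $R\ge2N$ and $\rho\le\rho_0$ for a fixed $\rho_0<1$. The letters $c,C$ denote positive constants which depend at most on $\rho_0$, and $\tO$ hides a factor $C\Lambda^C$, where $\Lambda=\ln(NdR)$. The condition on $R$ leaves room for $N$ separated points in every dimension. Some dependence on $R$ is unavoidable in a bound sublinear in $N$ \citep{Siegel}. The best previous bounds are the following.

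\begin{theorem}[\citealp{KMY}]\label{thm:KMY}
We have $\Pex\ge c(dw+\sqrt N)$. Apart from the cost of the first layer, $\Pex=\tO(\sqrt N)$ if $\rho\le1/(5N\sqrt d)$, $\Pap=\tO(Nd^{1/4}\rho^{1/2})$ if $1/(5N\sqrt d)<\rho\le1/(5\sqrt d)$, and $\Pex=\tO(Nd^2\rho^4)$ for larger $\rho$.
\end{theorem}

This improves on results of \citet{Li}, \citet{Yu} and \citet{EYS}, but it leaves a polynomial gap. For $d\le\sqrt N$ and $\rho=1/(5\sqrt d)$, for example, it places the answer only between $\sqrt N$ and $N$.

A difficulty in proving lower bounds is that a deep and narrow part of a network can store a number of bits quadratic in its size. It is therefore natural to cut the network at its first narrow layer, to write $f=g\circ h$, and to try to count only the maps $h$.

\citet{MPR} gave a method for compositions of this kind. They bound the complexity of a union of $M$ classes by the sum of two terms. One is the complexity of the worst single class, which they call the strong parameter. The other is $\sqrt{\ln M/n}$ times a weak parameter, which is governed by the largest eigenvalue of the covariance and is small in high dimensions. One factor of a composition can then be enumerated, while the other is absorbed in the strong parameter. We use the same argument for distances.

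\begin{lemma}\label{lem:main}
Let $A_1,\dots,A_M\subset\R^d$ be nonempty and let $X,X_1,\dots,X_n$ be independent with distribution $\mathcal N(0,\Sigma)$. Let $\mathfrak S=\max_j\E\dist(X,A_j)$ and $\mathfrak W=\sqrt{\lambda_{\max}(\Sigma)}$. Then with probability at least $1-\delta$
\[
\max_{j=1}^M\frac1n\sum_{i=1}^n\dist(X_i,A_j)\le\mathfrak S+\mathfrak W\sqrt{\frac{2\ln(M/\delta)}{n}}.
\]
\end{lemma}

The sets $A_j$ will be coarse versions of the fibers $h^{-1}(z)$, on which $g\circ h$ is constant whatever $g$ may be. Put $\sigma=2/\sqrt d$, tile $\R^d$ by a grid of closed cubes of diameter $\sigma$, and keep the cubes which contain a point of norm at most $5$. There are at most $(7d)^d$ of them. The \emph{trace} of a set $Z$ is the union of those kept cubes which meet $Z$.

\begin{corollary}\label{cor:main}
Let $k\le d/16$ and let $\mathcal H$ be a class of continuous maps from $\R^d$ to Euclidean spaces of dimension between $1$ and $k$, whose fibers have at most $M$ different traces altogether. Draw $n$ points with label $1$ and $n$ points with label $-1$ independently from $\mathcal N(0,\sigma^2I)$. With probability at least $3/4$ the following holds. If $g\circ h$ is $\rho$-robust for some $h\in\mathcal H$ and some function $g$, then
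\[
\rho\le\sigma\bigl(2\sqrt k+3\bigr)+\sigma\sqrt{\frac{2\ln(8M)}{n}}.
\]
\end{corollary}

The strong parameter is of order $\sqrt{k/d}$ and the weak parameter is of order $1/\sqrt d$. Because the two terms are added, a representation of dimension well below $\rho^2d$ must itself carry about $\rho^2dn$ bits of information on the sample. Nothing computed after the bottleneck can make up for this. Together with a construction, these inequalities lead to our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma=(wN)^{\rho/(4-2\rho)}$. Then
\begin{align}
\frac{c}{\ln N}\bigl(dw+\sqrt{wN}\bigr)&\le\Pap\le\tO\Bigl(\Gamma\bigl(dw+\sqrt{wN}\bigr)\Bigr),\label{eq:ap}\\
\frac{c}{\ln N}\bigl(dw+w\sqrt{N}\bigr)&\le\Pex\le\tO\Bigl(\Gamma\bigl(dw+w^{3/2}\sqrt N+w^2N^{1/3}\bigr)\Bigr).\label{eq:ex}
\end{align}
\end{theorem}

Since $wN\le N^3$, we have $\Gamma\le e^{3/2}$ whenever $\rho\le1/\ln N$. In this range the theorem has three consequences.

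First, (\ref{eq:ap}) determines $\Pap$ up to logarithms, for all $N$ and $d$.

Second, exact robustness costs only a polylogarithmic factor more than plain memorization if and only if $w$ is polylogarithmic. The threshold is thus at $\rho\approx\min(N,d)^{-1/2}$. For $d\ge\ln^2N$ the answer is $d+\sqrt N$ in the whole middle range of Theorem \ref{thm:KMY}, and no error is needed there.

Third, exact robustness can be polynomially more expensive than robustness with arbitrarily small error. Take $d\approx N^{1/4}$ and $\rho=1/\ln N$, and ignore logarithms. Theorem \ref{thm:KMY} places $\Pex$ between $N^{1/2}$ and $N^{3/2}$. Theorem \ref{thm:main} gives $\Pap\approx N^{5/8}$ and $N^{3/4}\le\Pex\le N^{7/8}$.

For every fixed $\rho<1$ the theorem also gives $\Pex=\tO(d^{5/2}N^{1/(2-\rho)})$, where Theorem \ref{thm:KMY} is linear in $N$. We do not determine the exact power of $w$ in $\Pex$, and we do not know whether $\Gamma$ is needed (see Section \ref{sec:open}).

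Lemma \ref{lem:main} is only an adaptation of the lemma of \citet{MPR}. Concentration and a union bound also underlie the law of robustness of \citet{BS}, which concerns Lipschitz interpolation of random data with polynomially bounded weights. \citet{Shmalo} removed the bound on the weights for two-layer piecewise linear networks.

Our construction uses several known devices. The hash functions are those of \citet{DIIM}. They are assembled into distance-sensitive Bloom filters \citep{KM}, with one filter for each group of points as in \citep{ECS}. Repetition makes the answer correct for all queries at once, as in \citep{KOR}. Many bits are stored in a single weight, as in \citep{BMM,VYS}, so the weights are very large. Voting among several copies to repair the discontinuities of a quantizer is related to the use of medians by \citet{LSYZ}. We are not aware of a published result which contains Corollary \ref{cor:main} or Theorem \ref{thm:main}.

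Section \ref{sec:theory} proves Lemma \ref{lem:main} and Corollary \ref{cor:main} and bounds $M$ for networks. Section \ref{sec:appl} proves Theorem \ref{thm:main}. The translation of our classifier into a network is given in an appendix.

\section{Theory}\label{sec:theory}

We treat in turn the weak parameter, the strong parameter and the number $M$.

\subsection{The Proof of Lemma \ref{lem:main}}

We use two standard facts \citep[Theorems 5.6 and 3.20]{BLM}. If $F$ is an $L$-Lipschitz function of a standard normal vector, then for $u>0$
\begin{equation}\label{eq:gauss}
\Pr\{F>\E F+u\}\le e^{-u^2/(2L^2)}\qquad\text{and}\qquad\operatorname{Var}F\le L^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Write $X_i=\Sigma^{1/2}G_i$ with independent standard normal vectors $G_i$, and let $F_j=(1/n)\sum_i\dist(X_i,A_j)$. By the Cauchy--Schwarz inequality $F_j$ is a $\mathfrak W/\sqrt n$-Lipschitz function of $(G_1,\dots,G_n)$. Also $\E F_j\le\mathfrak S$. Hence
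\[
\Pr\Bigl\{\max_jF_j>\mathfrak S+u\Bigr\}\le Me^{-nu^2/(2\mathfrak W^2)},
\]
and it remains to equate the right hand side to $\delta$.
\end{proof}

For $X\sim\mathcal N(0,\sigma^2I)$ the variance bound in (\ref{eq:gauss}) and Chebyshev's inequality give
\begin{equation}\label{eq:mean}
\Pr\{\dist(X,A)\le u\}\ge1/4\quad\Longrightarrow\quad\E\dist(X,A)\le u+2\sigma .
\end{equation}

\subsection{Waists}

The strong parameter is controlled by the Gaussian waist inequality of \citet{Gromov}; see also \citet{Klartag}.

\begin{theorem}\label{thm:waist}
Let $1\le j\le d$, let $h:\R^d\to\R^j$ be continuous, and let $G_d$ and $G_j$ be standard normal vectors in $\R^d$ and $\R^j$. There is $z\in\R^j$ such that for all $u>0$
\[
\Pr\{\dist(G_d,h^{-1}(z))\le u\}\ge\Pr\{\|G_j\|\le u\}.
\]
\end{theorem}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $X\sim\mathcal N(0,\sigma^2I)$. Let $\mathcal A$ consist of those nonempty traces $A$ of fibers of members of $\mathcal H$ for which $\E\dist(X,A)\le\sigma(2\sqrt k+2)$. This family does not depend on the sample.

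We claim that every $h\in\mathcal H$ has a fiber with trace in $\mathcal A$. By Theorem \ref{thm:waist}, applied to $x\mapsto h(\sigma x)$, and by Markov's inequality, there is a fiber $Z$ such that $\dist(X,Z)\le2\sigma\sqrt k$ with probability at least $3/4$. Since $\E\|X\|^2=4$, we also have $\|X\|\le4$ with probability at least $3/4$. If both events occur, a nearest point of $Z$ has norm at most $4+2\sigma\sqrt k\le5$, so it belongs to the trace of $Z$. The claim follows from (\ref{eq:mean}).

Apply Lemma \ref{lem:main} with $\delta=1/8$ to $\mathcal A$ and to each half of the sample, and suppose that both conclusions hold. Let $g\circ h$ be $\rho$-robust and let $Z$ be a fiber of $h$ with trace $A\in\mathcal A$. The constant value of $g\circ h$ on $Z$ differs from one of the two labels. All $n$ points with that label have distance at least $\rho$ from $Z$, and so at least $\rho-\sigma$ from $A$. Thus $\rho-\sigma\le\sigma(2\sqrt k+2)+\sigma\sqrt{2\ln(8M)/n}$.
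\end{proof}

\subsection{Counting}

By Warren's theorem, in the form given by \citet{GJ}, $\nu\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta\nu/p)^p$ different sign vectors in $\{-1,0,1\}^\nu$. Repeating each polynomial $p$ times gives the bound $(8e\Delta\nu)^p$ for every $\nu\ge1$.

\begin{lemma}\label{lem:count}
(i) On $n$ fixed points the networks $f$ with at most $p$ parameters produce at most $\exp(Cp(p+\ln n))$ different sets $\{f\ge0\}$.

(ii) The fibers of the networks with at most $p$ parameters, at most $U$ hidden units and at most $d$ outputs have at most $\exp(Cp(U+d\ln(2d)))$ different traces.
\end{lemma}

\begin{proof}
There are at most $2^p$ sequences of widths, so we may fix one. Let $\theta$ be the vector of weights and biases. A \emph{pattern} replaces every ReLU either by the identity or by zero. Under a fixed pattern the input of each unit in layer $l$ is an affine function of $x$, whose coefficients are polynomials in $\theta$ of degree at most $l$.

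For (i) take these inputs for all points, patterns and units, including the output unit. They are at most $np2^p$ polynomials in $\theta$ of degree at most $p$. Their signs determine the true pattern at each point, layer by layer, and then the sign of $f$.

For (ii) it suffices to consider the fibers $h^{-1}(0)$, because $z$ can be absorbed in the last bias. A cube $Q$ meets $h^{-1}(0)$ if and only if, for some pattern, the following conditions on $x$ can be satisfied:
\begin{itemize}
\item $x\in Q$;
\item the input of each hidden unit is $\ge0$ where the pattern has the identity and $\le0$ where it has zero;
\item all outputs vanish.
\end{itemize}
This is a system $Vx\le v$ of at most $U+4d$ inequalities, whose coefficients have degree at most $U+1$ in $\theta$. Its solution set is bounded, so it is nonempty exactly when it has a vertex. A set $I$ of $d$ rows defines a vertex exactly when $\det V_I\ne0$ and, for every other row $j$,
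\[
v_j-V_jV_I^{-1}v_I=\det\begin{pmatrix}V_I&v_I\\V_j&v_j\end{pmatrix}\Big/\det V_I\ \ge\ 0 .
\]
The trace is therefore determined by the signs of these determinants for all cubes and patterns. They are at most $(7d)^d\,2^U\,2^{U+4d}$ polynomials in $\theta$ of degree at most $(d+1)(U+1)$. In both parts Warren's theorem now gives the result.
\end{proof}

\section{Applications to Robust Memorization}\label{sec:appl}

The first three subsections prove the lower bounds in Theorem \ref{thm:main}, and the next two prove the upper bounds.

\subsection{Generalities on the Lower Bounds}

We first extend the lower bound of Theorem \ref{thm:KMY} to networks with small error:
\begin{equation}\label{eq:basic}
\Pap\ge dw/9\qquad\text{and}\qquad\Pap\ge c\sqrt N .
\end{equation}

The first inequality comes from the width of the first layer, as in \citep{KMY}. Let $m=\min(N-1,d)$. Give label $-1$ to the origin and label $1$ to $2e_1,\dots,2e_m$. Let $\Pi$ be the orthogonal projection onto the row space of the first weight matrix, so that $\sum_j\|\Pi e_j\|^2\le d_1$. If $d_1\le\rho^2m/4$, then $\|\Pi e_j\|\le\rho/2$ for some $j\le m$. The network is invariant under translation by $2e_j-2\Pi e_j$. This translation maps $\mathcal B(\Pi e_j,\rho/2)\subset\mathcal B(0,\rho)$ into $\mathcal B(2e_j,\rho)$, so the error is at least $2^{-d-1}$. A smaller error therefore requires $d_1\ge\max(1,\rho^2m/4)\ge w/9$.

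For the second inequality let $x_i=2ie_1$ for $i\le N$. For each of the $2^N$ labelings take a network with at most $\Pap$ parameters and error less than $2^{-N}/N$. By a union bound there is $u\in\mathcal B(0,\rho)$ such that every one of these networks is correct at all the points $x_i+u$. Lemma \ref{lem:count} (i) gives $N\le C\Pap(\Pap+\ln N)$, which proves (\ref{eq:basic}).

If $d>N$, then $dw\ge w\sqrt N$. If $d<64\ln N$ or $\rho\sqrt d<32$, then $w\le C\ln N$. In these cases both lower bounds of Theorem \ref{thm:main} follow from (\ref{eq:basic}). In the next two subsections we may thus assume that
\[
64\ln N\le d\le N\qquad\text{and}\qquad a:=\rho/\sigma\ge16 .
\]
Then $4a^2\le w\le5a^2$ and $\sigma\le1$.

Let $n=\lfloor N/2\rfloor$ and draw $2n$ labeled points as in Corollary \ref{cor:main}. Let $\mathcal E$ be the event that all points have norm at most $4$ and that points with different labels have distance at least $2$. A $\chi^2_d$ variable is below $d/2$ with probability at most $e^{-d/16}$, and the same bound holds for the probability that it exceeds $4d$. Hence $\Pr(\mathcal E)\ge1-N^2e^{-d/16}\ge3/4$. Every sample in $\mathcal E$ is a data set.

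\subsection{Memorization with Small Error}

Let $p=\Pap$. Since $\mathcal E$ is compact, there are finitely many samples in $\mathcal E$ such that every sample in $\mathcal E$ is, point by point, within $\sigma$ of one of them. For each of these take a network with at most $p$ parameters and error at most $\eta$.

Shift the lattice $(2/d)\mathbb Z^d$ uniformly at random. The expected number of lattice points in a set is proportional to its volume. For small enough $\eta$ there is therefore a shift for which each of the finitely many networks is correct at all lattice points in its balls. Fix this shift and let $\mathcal L$ be the set of lattice points of norm at most $5$, so that $|\mathcal L|\le(7d)^d$. Every sample in $\mathcal E$ now has a network which equals $y_i$ on $\mathcal L\cap\mathcal B(x_i,\rho-\sigma)$ for all $i$.

Let $\mathcal A$ consist of the sets $A=\mathcal L\cap\{f\ge0\}$ and $A=\mathcal L\cap\{f<0\}$ which satisfy $\E\dist(X,A)\le3\sigma$, where $f$ ranges over the networks with at most $p$ parameters. With probability at least $3/4$ the point $X$ is within $\sigma$ of $\mathcal L$. By (\ref{eq:mean}), at least one of the two sets of each network belongs to $\mathcal A$. So for every sample in $\mathcal E$ there is $A\in\mathcal A$ at distance at least $\rho-\sigma$ from all points with one of the labels.

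Apply Lemma \ref{lem:main} with $\delta=1/8$ to both halves of the sample. Both conclusions hold for some sample in $\mathcal E$, so $a-1\le3+\sqrt{2\ln(8|\mathcal A|)/n}$. By Lemma \ref{lem:count} (i) and $p\ge d$,
\[
a^2n/8\le\ln(8|\mathcal A|)\le Cp\bigl(p+d\ln(7d)\bigr)\le Cp^2\ln N .
\]
Thus $\Pap\ge c\sqrt{wN/\ln N}$. With (\ref{eq:basic}) this proves the lower bound in (\ref{eq:ap}).

\subsection{Exact Memorization}

Let $p=\Pex$ and $k=\lfloor a^2/64\rfloor$, so that $a^2/128\le k\le d/16$. Take any network $f$ with at most $p$ parameters, and let $l\ge1$ be its first layer with $d_l\le k$. Such a layer exists because $d_L=1$. Then $f=g\circ h$, where $h$ is the network formed by the first $l$ affine maps. Every hidden unit of $h$ has at least $k$ incoming weights, so $h$ has at most $p/k$ hidden units.

Let $\mathcal H$ be the class of all networks with at most $p$ parameters, at most $p/k$ hidden units and at most $k$ outputs. By (\ref{eq:basic}) we have $d\le9p/w$, so Lemma \ref{lem:count} (ii) gives
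\[
\ln(8M)\le Cp\Bigl(\frac pk+d\ln(2d)\Bigr)\le\frac{Cp^2\ln N}{w}.
\]
Some sample in $\mathcal E$ satisfies the conclusion of Corollary \ref{cor:main}, and this sample has a $\rho$-robust network with at most $p$ parameters. Since $2\sqrt k+3\le a/2$, we obtain $a^2n/8\le\ln(8M)$. Therefore
\[
\Pex\ge cw\sqrt{N/\ln N}.
\]
With (\ref{eq:basic}) this proves the lower bound in (\ref{eq:ex}). No property of the layers after the bottleneck was used.

\subsection{A Classifier Built from Hash Functions}\label{sec:hash}

Now let the data set be arbitrary. We begin by reducing the dimension, as do \citet{EYS} and \citet{KMY}.

Let $D=\min(N,d)$ and $m=\min(D,\lceil C\Lambda^2w\rceil)$ with a large $C\ge4$. Project orthogonally onto a $D$-dimensional subspace containing the data. If $m<D$, the Johnson--Lindenstrauss lemma \citep{DG} gives a further orthogonal projection of rank $m$ which multiplies the norm of each $x_i-x_j$ by at least $\frac12\sqrt{m/D}$. In that case apply it and rescale by $2\sqrt{D/m}$, noting that $2\rho\sqrt{D/m}\le1/\Lambda$.

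In both cases we obtain a linear map $S:\R^d\to\R^m$, where $m=\tO(w)$ and $\|S\|\le2\sqrt d$. Points $z_i=Sx_i$ with different labels have distance at least $2$, and $S$ maps $\mathcal B(x_i,\rho)$ into the closed ball $\mathcal K_i$ with center $z_i$ and radius
\[
r=\max(\rho,1/\Lambda)\le\max(\rho_0,1/2).
\]
We write $\mathcal K=\bigcup_i\mathcal K_i$ and $\beta=r/(2-r)$.

Let $B\ge16$ be a power of $4$. Put $b=\ln B$, $\kappa=\sqrt{2/\pi}$ and $s=\lceil b^2/(\kappa(2-r))\rceil\le2b^2$. Take standard normal vectors $g_1,\dots,g_s$ in $\R^m$ and uniform vectors $\xi,v$ in $[0,1]^s$, all independent. Define
\[
\Phi(z)=\Bigl(\bigl\lfloor\langle g_j,z\rangle/b+\xi_j\bigr\rfloor\Bigr)_{j=1}^s,\qquad
\phi(z)=\bigl\lfloor B\operatorname{frac}\langle v,\Phi(z)\rangle\bigr\rfloor\in\{0,\dots,B-1\},
\]
where frac is the fractional part. We call the affine functions $\langle g_j,z\rangle/b+\xi_j$ the \emph{forms} of $\phi$.

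\begin{lemma}\label{lem:hash}
(i) If $\|z-z'\|\le r$, then $\Pr\{\phi(z)=\phi(z')\}\ge e^{-3}B^{-\beta}$.

(ii) If $\|z-z'\|\ge2-r$, then $\Pr\{\phi(z)=\phi(z')\}\le e^9/B$.

(iii) The probability that $\phi$ is not constant on a given closed ball of radius $\varepsilon$ is at most $4b\varepsilon\sqrt m$.
\end{lemma}

\begin{proof}
At distance $u$ one coordinate of $\Phi$ agrees with probability $\psi(u)=\E[1-u|g|/b]_+$, where $g$ is a standard normal variable. The function $\psi$ is nonincreasing. Since $\E|g|=\kappa$ and $1-x\le[1-x]_+\le1-x+x^2$,
\[
1-\kappa u/b\le\psi(u)\le1-\kappa u/b+u^2/b^2 .
\]
Using $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ we get $\psi(r)^s\ge\exp(-s\kappa r/b-s/b^2)\ge e^{-\beta b-3}$. This proves (i).

Similarly $\psi(2-r)^s\le\exp(-b+4s/b^2)\le e^8/B$. If $\Phi(z)\ne\Phi(z')$, then $\langle v,\Phi(z)-\Phi(z')\rangle$ is uniform modulo $1$, so $\phi(z)=\phi(z')$ has conditional probability at most $2/B$. This proves (ii).

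For (iii), the $j$-th form ranges over an interval of length $2\varepsilon\|g_j\|/b$. This interval contains an integer with probability at most $2\varepsilon\sqrt m/b$. Sum over $j$.
\end{proof}

For an integer $t\ge1$ set
\[
q=e^{-4}B^{-\beta},\qquad K=\lfloor e^{-9}qB/16\rfloor,\qquad T=\lceil8(t+\ln N)/q\rceil,\qquad\varepsilon=\frac{q}{64b\sqrt m}.
\]
Since $\beta$ is bounded away from $1$, there is a constant $B_0\ge16$ such that $K\ge1$ for $B\ge B_0$. From now on $B_0\le B\le CN$.

Divide the points $z_i$ with label $1$ arbitrarily into groups $Z_1,\dots,Z_G$ of size at most $K$, where $G\le\lceil N/K\rceil$. Take independent copies $\phi_1,\dots,\phi_T$ of $\phi$ and define the scores
\[
V_\alpha(z)=\sum_{\tau=1}^T\mathbf 1\{\phi_\tau(z)\in\phi_\tau(Z_\alpha)\},\qquad\alpha=1,\dots,G .
\]
Let $F(z)=1$ if some score is at least $qT/2$, and $F(z)=-1$ otherwise.

\begin{lemma}\label{lem:classifier}
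Let $Q$ be a closed ball of radius $\varepsilon$ with center in $\mathcal K_i$. With probability at least $1-e^{-t}$ we have $F=y_i$ on all of $Q$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hash} (iii), each $\phi_\tau$ is constant on $Q$ except with probability $q/16$.

Suppose $y_i=1$. By (i), $\phi_\tau$ equals $\phi_\tau(z_i)$ on all of $Q$ with probability at least $eq-q/16\ge q$. By Chernoff's bound this happens for at least $qT/2$ values of $\tau$, except with probability $e^{-qT/8}$. The group of $z_i$ then has score at least $qT/2$ on all of $Q$.

Suppose $y_i=-1$. The center of $Q$ has distance at least $2-r$ from every group. By (ii), $\phi_\tau(Q)$ meets $\phi_\tau(Z_\alpha)$ with probability at most $q/16+Ke^9/B\le q/8$. The probability that this happens for at least $qT/2$ values of $\tau$ is at most $(e/4)^{qT/2}\le e^{-qT/8}$. There are at most $N$ groups, and $Ne^{-qT/8}\le e^{-t}$.
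\end{proof}

\subsection{The Upper Bounds}

A network is continuous, so it can reproduce $F$ only away from the jumps of the floor function. Call $z$ \emph{$\gamma$-clean} for $F$ if every form of $\phi_1,\dots,\phi_T$, evaluated at $z$, has distance at least $\gamma$ from the integers. Write $\clip(u)=\max(-1,\min(1,u))$. The following is proved in the appendix.

\begin{proposition}\label{prop:network}
Let $F_1,\dots,F_J$ be realizations of $F$, where $tJ=\tO(w)$ and all the normal vectors used have norm at most $e^{C\Lambda}$. For every $\gamma>0$ there is a network with
\begin{equation}\label{eq:cost}
\tO\Bigl(dw+B^\beta\bigl(w^2+wB+wJ\sqrt B+J^2N/B\bigr)\Bigr)
\end{equation}
parameters which computes $\clip\bigl(\sum_jf_j(Sx)\bigr)$. Here $|f_j|\le1$ everywhere, and $f_j(z)=F_j(z)$ whenever $z\in\mathcal K$ is $\gamma$-clean for $F_j$. The bound (\ref{eq:cost}) does not depend on $\gamma$.
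\end{proposition}

Cover each $\mathcal K_i$ by at most $(3/\varepsilon)^m$ balls $Q$ as in Lemma \ref{lem:classifier}. Since $\ln(1/\varepsilon)\le C\Lambda$, there is an integer $t_0$ with $8m\le t_0\le Cm\Lambda$ such that the total number of these balls is at most $e^{t_0}/4$. Below we take $tJ\le8t_0$. Then $sTJ\le e^{C\Lambda}$ normal vectors are used. By Markov's inequality they satisfy the norm condition of Proposition \ref{prop:network}, with a larger constant, with probability at least $3/4$. We will also have $B\le C\sqrt{wN}$. As $\beta\le\rho/(2-\rho)+1/\Lambda$, this implies
\[
B^\beta\le C\Gamma .
\]

\begin{proof}[Proof of the upper bound in (\ref{eq:ap})]
Take $J=1$ and $t=t_0$, and let $B$ be the least power of $4$ above $\max(B_0,\sqrt{N/w})$. By Lemma \ref{lem:classifier} and a union bound, with probability at least $3/4$ we have $F=y_i$ on $\mathcal K_i$ for all $i$. Fix a realization with this property which satisfies the norm condition and in which no $\xi_j$ is an integer.

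Each form, composed with $S$, is either a nonconstant affine function on $\R^d$ or a constant which is not an integer. So the fraction of points $x\in\mathcal B(x_i,\rho)$ for which $Sx$ is not $\gamma$-clean tends to zero with $\gamma$. The network of Proposition \ref{prop:network} therefore has error at most $\eta$ for small enough $\gamma$.

Finally $wB+N/B\le C(w+\sqrt{wN})$ and $w\le2d$, so (\ref{eq:cost}) is $\tO(\Gamma(dw+\sqrt{wN}))$.
\end{proof}

\begin{proof}[Proof of the upper bound in (\ref{eq:ex})]
Take $t=8$ and $J=t_0$, and let $B$ be the least power of $4$ above both $B_0$ and $\min(\sqrt{wN},N^{2/3})$. Draw $F_1,\dots,F_J$ independently. For one ball $Q$, the probability that at least $J/4$ of the classifiers violate the conclusion of Lemma \ref{lem:classifier} is at most $2^Je^{-2J}\le e^{-t_0}$. So with probability at least $3/4$, fewer than $J/4$ classifiers are wrong at any point of $\mathcal K$.

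Any $m+1$ of the forms have linearly dependent gradients. If they all take integer values at one point, then a nontrivial linear combination of their offsets $\xi_j$, with coefficients determined by the gradients, lies in a countable set. This has probability zero. Fix a realization for which it never happens, and for which the previous property and the norm condition hold. Since $\mathcal K$ is compact, there is $\gamma>0$ such that at every $z\in\mathcal K$ at most $m$ forms are within $\gamma$ of an integer. Hence $z$ is $\gamma$-clean for all but at most $m$ classifiers.

For $x\in\mathcal B(x_i,\rho)$ it follows that
\[
y_i\sum_{j=1}^Jf_j(Sx)\ge J-2\,(J/4+m)\ge J/4\ge1 ,
\]
so the network of Proposition \ref{prop:network} outputs exactly $y_i$. With our choice of $B$ the terms $wB$, $w^2\sqrt B$ and $w^2N/B$ are each at most $C(w^{3/2}\sqrt N+w^2N^{1/3})$. Substitution in (\ref{eq:cost}) gives the result.
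\end{proof}

This completes the proof of Theorem \ref{thm:main}. For up to $N$ classes one treats the binary digits of the label in parallel, which changes only the logarithmic factors.

\subsection{The Remaining Gaps}\label{sec:open}

For $\rho\le1/\ln N$ the two sides of (\ref{eq:ex}) agree up to logarithms if $w$ is polylogarithmic, and also if $d\ge\sqrt{wN}+wN^{1/3}$. In general they do not agree. When $N$ is much larger than $d$, they show only that $\Pex/\sqrt N$ lies between $w$ and $w^{3/2}$. The excess over $\Pap/\sqrt N\approx\sqrt w$ is due to continuity alone: with exact threshold units, the network built for (\ref{eq:ap}) would make no error at all.

For $\rho$ well above $1/\ln N$ the factor $\Gamma$ separates our upper and lower bounds. We do not claim that the exponent $1/(2-\rho)$ is optimal, and we have no lower bound with an exponent of $N$ above $1/2$ when $d=N^{o(1)}$.

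\section{Appendix}

We prove Proposition \ref{prop:network}. The elementary operations are standard and are listed to keep the proof self-contained.

\subsection{Elementary Operations}

Affine combinations of available quantities are absorbed in the next layer. Each of the following takes a constant number of units and layers.
\begin{itemize}
\item A number is carried forward as $u=[u]_+-[-u]_+$, and $\clip(u)=[u+1]_+-[u-1]_+-1$.
\item The comparison $([u+\gamma]_+-[u]_+)/\gamma$ always lies in $[0,1]$, and it equals $\mathbf 1\{u\ge0\}$ unless $-\gamma<u<0$. If $u$ ranges over a finite set, it is exact for small enough $\gamma$.
\item If $\chi\in\{0,1\}$ and $|u|\le H$, then $\chi u=[u-H(1-\chi)]_+-[-u-H(1-\chi)]_+$.
\item If $0\le u<2^j$, the leading bit of $u$ is read by a comparison with $2^{j-1}$ and removed by a subtraction.
\end{itemize}
Repeating the last operation computes $\lfloor u\rfloor$ with constant width and $O(j)$ layers. For $|u|<2^j$ we first add $2^j$. The result is exact if $u$ has distance at least $\gamma$ from the integers. It can also be made exact on any given finite set.

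Since $(d_{l-1}+1)d_l\le d_{l-1}^2+d_l^2$, a network has at most $(d+1)d_1+2\sum_{l\ge1}d_l^2$ parameters. After the first layer it therefore suffices to add up the squares of the widths.

\subsection{Proof of Proposition \ref{prop:network}}

The first layer computes $z=Sx$ with $2m$ units and $\tO(dw)$ parameters. After this the $J$ classifiers use disjoint sets of units and share only $z$, so an incorrect value in one of them does not affect the others.

We describe the computation for a classifier for which $z\in\mathcal K$ is $\gamma$-clean. Its forms are bounded by $e^{C\Lambda}$ on $\mathcal K$, so their floors are computed exactly in $O(\Lambda)$ layers. These floors range over a finite set. All later quantities are functions of them, so all later operations can be made exact.

\emph{Hashing.} One value $\phi_\tau(z)$ takes $O(s)$ units per layer and $O(\Lambda)$ layers. Each classifier computes $t$ values at a time and accumulates the integer $\sum_\tau B^{T-\tau}\phi_\tau(z)$ in one register. The total width is $O(m+Jts)=\tO(w)$, and there are $\lceil T/t\rceil=\tO(B^\beta)$ rounds. This stage costs $\tO(B^\beta w^2)$ parameters. Then $z$ is discarded, and only $O(J)$ numbers have to be carried forward.

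\emph{Table lookup.} Let $\ell=\lceil\log_2(T+1)\rceil$. For $u\in\{0,\dots,B-1\}$ define the constant
\[
c_\tau(u)=\sum_{\alpha=1}^G2^{\ell(\alpha-1)}\mathbf 1\{u\in\phi_\tau(Z_\alpha)\}.
\]
Then
\begin{equation}\label{eq:packed}
\sum_{\tau=1}^Tc_\tau(\phi_\tau(z))=\sum_{\alpha=1}^G2^{\ell(\alpha-1)}V_\alpha(z).
\end{equation}
We accumulate this sum for $\tau=1,\dots,T$. In step $\tau$ each classifier reads and removes the leading $\log_2B$ bits of its register. This gives $\phi_\tau(z)$ as a pair $(u_1,u_2)$ of digits in base $\sqrt B$, at a total cost of $O(J^2\Lambda)$. Now
\[
c_\tau(u_1,u_2)=\sum_{j}\mathbf 1\{u_2=j\}\Bigl(\sum_i\mathbf 1\{u_1=i\}\,c_\tau(i,j)\Bigr).
\]
The inner sums are affine in the indicators, and each outer term is a bit times a bounded number. One lookup therefore takes $O(\sqrt B)$ units and a constant number of layers.

We serve $\lceil J/\sqrt B\rceil$ classifiers at a time. The width is then $O(J+\sqrt B)$ and there are at most $\min(J,\sqrt B)$ rounds, which costs $O(JB+J^2\sqrt B)$. Since $T=\tO(tB^\beta)$ and $tJ=\tO(w)$, all $T$ steps together cost $\tO(B^\beta(wB+wJ\sqrt B))$.

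\emph{Reading the scores.} Since $V_\alpha(z)\le T<2^\ell$, the scores are the digits of (\ref{eq:packed}) in base $2^\ell$. Each classifier reads them one after another, compares them with $qT/2$ and counts the successes. A final comparison of the count with $1$, mapped affinely from $[0,1]$ to $[-1,1]$, defines $f_j(z)$. Thus $|f_j|\le1$ for every input, and $f_j(z)=F_j(z)$ for clean $z\in\mathcal K$. This stage has width $O(J)$ and $O(G\ell+1)$ layers. Since $G\le1+CNB^{\beta-1}$, it costs $\tO(w^2+B^\beta J^2N/B)$.

The last two units compute $\clip(\sum_jf_j)$. Adding the costs of the stages gives (\ref{eq:cost}). The value of $\gamma$ affects only the weights. \qed

\end{document}
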